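# Dawid-Skene with EM is Inconsistent Even When its Model is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to combine rules-of-thumb or crowd workers without ground truth is to fit the Dawid-Skene model by EM, starting from majority vote. This procedure is known to fail on data that violate the model. We show that it also fails on unlimited data drawn from the model itself, with identifiable parameters and every rule better than chance. With two classes, it can fail although every rule is 99% accurate on each class, and deleting some of the votes makes it succeed. With many classes, the one-coin variant can mislabel 99% of the points although a single rule labels 98% of them correctly. In both cases, a few points that receive many votes create a trap in the population likelihood. The traps survive a constant fraction of true labels, whereas the adversarial method of Balsubramani and Freund is consistent from a vanishing fraction.

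## 1 Introduction

Suppose we wish to label points $x_1,\dots,x_n$ with one of $k$ classes. We have $p$ rules-of-thumb $h^{(1)},\dots,h^{(p)}$, which may be programs or people. Each votes on some points and abstains on the rest. If the rules err independently, does the standard method of combining them recover the label probabilities as $n$ grows?

That method is the *probabilistic* one of Dawid and Skene (1979). It starts from majority vote and runs EM, alternately estimating the rules' error rates and the labels. The *adversarial* method of Balsubramani and Freund (2015) instead guards against the worst labeling that agrees with given accuracy estimates.

An and Dasgupta (2024) compare the two. They prove that the adversarial method (BF) is consistent, and give a problem on which one-coin Dawid-Skene (OCDS) with EM is not. The rules in their example are dependent given the label, so it does not tell us whether the Dawid-Skene (DS) procedure is sound on its own terms.

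We show that it is not. In all of our problems the model is exactly right, the parameters are identifiable, and every rule is better than chance.

1. (Two classes) DS with EM is inconsistent, even if every rule is 99% accurate on each class. It can also be as uninformative as a coin flip when the true labels are almost certain.
2. (Extra votes hurt) On the same problems, EM becomes consistent if we keep at most three votes per point.
3. (One coin) With many classes, OCDS with EM can mistake an expert for a spammer and a spammer for an expert. It then mislabels almost every point.
4. (BF comparison) These failures persist when a small constant fraction of the labels is revealed. BF is consistent with any number of labels that tends to infinity.

The cause is uneven coverage: most points get one or two votes, and a few get many.

## 2 Related Work

The main guarantees for DS change the initialization. Gao and Zhou (2013) analyze a projected EM started from a moment estimator, and Zhang et al. (2014) start EM from a spectral estimator. Gao and Zhou also give a failure example, which like that of An and Dasgupta (2024) is misspecified. Dependence on the starting point has been reported in experiments, e.g. by He (2026). We know of no earlier proof that EM from majority vote is inconsistent under an identifiable DS model.

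For other mixtures, known results suggest that two components are safe. Population EM converges globally for two balanced Gaussians (Xu et al., 2016; Daskalakis et al., 2017). A spurious fixed point caused by fixed unequal weights disappears when the weights are estimated (Xu et al., 2018). For two Bernoulli product distributions, Zhang et al. (2019) find one-cluster regions that trap gradient descent, and show that EM escapes from some of them. The bad local maxima of Jin et al. (2016) use three or more Gaussians. Our first trap has two components, estimated weights, and about half of the weight on each component.

We borrow three tools. These are the Jacobian formula for EM (Dempster et al., 1977), the capture property of majorization methods (see Jacobson and Fessler, 2007), and a divergence inequality in the style of Csiszár and Tusnády (1984). Separating fast motion toward a curve from slow motion along it is standard in dynamical systems.

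## 3 Setup

A parameter $\beta=(w,B_1,\dots,B_p)$ consists of class frequencies $w$ and row stochastic confusion matrices $B_j$. A *problem* is a true parameter $\beta^\star$ together with a distribution over subsets $O\subseteq[p]$.

Points are drawn independently. For each, the set $O$ of voting rules and the label $y\sim w^\star$ are drawn independently. Each rule $j\in O$ then draws its vote from row $y$ of $B^\star_j$, independently of the others.

Let $\eta_i$ be the true distribution of the label of point $i$ given its votes. Following An and Dasgupta, we measure a prediction $g$ by

$$d(\eta,g)=\sum_{i=1}^n KL(\eta_i,g_i).$$

Call a problem *benign* if:

- every entry of $\beta^\star$ is positive;
- on every class, every rule's most likely vote is the correct one;
- within the fitted model, the distribution of the votes determines $\beta^\star$ up to renaming the classes.

## 4 A Probabilistic Approach

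The DS model allows all confusion matrices. The OCDS model gives rule $j$ a single accuracy $b_j$ and spreads its errors evenly. We write $b_j=\lambda_j+(1-\lambda_j)/k$ and call $\lambda_j$ the rule's *edge*, so that edge $0$ is guessing. In either model the parameters form a compact convex set $\mathcal B$.

The E step computes each point's posterior under the current parameter. The M step re-estimates the parameter, treating those posteriors as fractional labels. Unless stated otherwise, EM begins with an M step on the *majority vote labeling*, which gives each class its fraction of the point's votes. Our proofs apply equally to hard majority vote with ties split evenly.

Write $\beta^t$ for the iterates and $g^t$ for their predictions. EM is *consistent* on a problem if $\limsup_t \frac1n d(\eta,g^t)\to0$ in probability as $n\to\infty$. A statement holds *eventually* if there is a $T$ such that, with probability tending to one as $n\to\infty$, it holds for all $t\ge T$ at once.

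## 5 Statistical Analysis of DS with EM

### 5.1 EM Can Fail with Two Classes

Let $\mathrm{Ent}(\cdot)$ be binary entropy.

**Theorem 1.** *Fix $\pi\in(0,1/2)$ and $\delta>0$. There is a benign problem with classes $\{0,1\}$ and $\Pr(y=1)=\pi$, in which every rule is correct on each class with probability at least*

$$\frac12+\frac12\Big(\frac{\pi}{1-\pi}\Big)^{3/2},$$

*such that the following eventually hold for DS with EM.*

*(a) The estimate of $\Pr(y=1)$ is within $\delta$ of $1/2$.*

*(b) $\frac1n d(\eta,g^t)\ge\log 2-\mathrm{Ent}(\pi)-\delta$, even if the classes may be renamed.*

*(c) Points with more than two votes form a positive fraction of the data. Majority vote errs on at most a $\delta$ fraction of them. On all but a $\delta$ fraction of them, EM gives class $1$ probability at least $1-\delta$.*

At $\pi=0.497$, every rule is 99% accurate on each class. EM nevertheless overrules an overwhelming and correct majority on about half of the heavily voted points. As $\pi\to0$, the loss of $\eta$ vanishes while the bound in (b) approaches the loss of a coin flip.

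### 5.2 Deleting Votes Repairs EM

One might suspect that these problems are just too weakly identified for EM. In fact EM succeeds with strictly less information.

**Theorem 2.** *The problem in Theorem 1 can be chosen so that the following also holds. If each point with more than three votes keeps only three, chosen uniformly at random, then DS with EM is consistent.*

### 5.3 OCDS Can Mislabel Almost Every Point

We turn to the algorithm studied by An and Dasgupta.

**Theorem 3.** *Fix $0<\delta\le1/10$. For all sufficiently large $k$, there are benign one-coin problems with $k$ equally likely classes, as follows.*

*(a) In the first, a single rule correctly labels at least a $1-2\delta$ fraction of the points. Eventually, OCDS with EM mislabels at least a $1-\delta$ fraction of the points and has $\frac1n d(\eta,g^t)\ge\log(1/\delta)$.*

*(b) In the second, one rule has edge $1-\delta$. From every start with uniform class frequencies and all edges in $[\delta,1-\delta]$, OCDS with EM eventually estimates that edge to be below $6\delta^3$.*

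Part (b) shows that replacing majority vote by default or random accuracies need not help.

### 5.4 Where the Traps Come From

Both constructions have a few *core* rules and $N$ *panel* rules. There are three kinds of points, in proportions $1:\alpha:\alpha^3$ for a small $\alpha$.

- A *bulk* point gets at most two votes, from core rules.
- A *link* point gets one core vote and one panel vote.
- A *panel* point gets a vote from every panel rule.

A whole curve of parameters fits the bulk and link points exactly. EM quickly lands on this curve, at the wrong place. Only the panel points distinguish the truth from the rest of the curve.

We arrange that where EM lands, the model misreads the panel points, and a small move toward the truth makes that reading fit worse. The likelihood therefore dips between EM and the truth, and EM cannot cross a dip. All proofs are in the Appendix.

## 6 Relation and Comparison to Adversarial Approach

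BF receives intervals for the rule accuracies and class frequencies, and predicts the maximum entropy labeling that agrees with them. If rule $j$ votes on $n_j$ points, these predictions have the form

$$g^{(\theta)}_{i\ell}\propto\exp\Big(\frac{\theta_{p+\ell}}{n}+\sum_j\frac{\theta_j}{n_j}\mathbf 1\big(h^{(j)}(x_i)=\ell\big)\Big).$$

Suppose $\eta=g^{(\theta^*)}$, and the intervals have half-widths $\epsilon$ and contain the values given by $\eta$. An and Dasgupta (2024) prove that

$$d(\eta,g^{bf})\le2\epsilon^\top|\theta^*|.\tag{1}$$

In Theorem 3, $\eta$ has this form. In Theorem 1 it does once each rule is split into two specialists, one for each vote it can cast. Neither approach then has model uncertainty, so all of EM's loss is approximation uncertainty.

BF needs labels to form its intervals. To be fair, we give EM labels too, and hold them fixed in every E step.

**Corollary 4.** *For each problem in Theorems 1 and 3 there is a $\tau>0$ such that the conclusions for EM remain true when any $\tau n$ or fewer labels are revealed. With $v\le n$ independent labeled points and $v\to\infty$, BF has $\frac1n d(\eta,g^{bf})=O\big(\sqrt{\log v/v}\big)$ with probability tending to one.*

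## 7 Discussion

Misspecification is not the only source of DS's approximation uncertainty. Independent errors, accurate rules, identifiability and unlimited data together do not make the standard procedure consistent. Spectral and moment initializations therefore guard against a real failure of majority vote as a starting point.

Theorem 2 shows that EM is not monotone in the information it receives. Sending a few points to a large panel of accurate, independent rules can turn a consistent procedure into an inconsistent one.

Our results are worst-case statements. The panels are large, panel points are rare, $k$ is very large in Theorem 3, and we give no numerical values for these quantities. The constructions need abstentions that are correlated across rules, though independent of the label. They say nothing about problems without abstentions, or about the one-coin model with two classes.

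# Appendix

## A Appendix Overview

- Section B recalls two properties of EM.
- Section C gives conditions under which EM is trapped.
- Section D analyzes EM on points with two votes.
- Sections E, F and G prove Theorems 1, 2 and 3.
- Section H proves Corollary 4.

## B EM Recap

A *record* $z$ lists the rules that voted on a point, their votes, and possibly a revealed label. There are finitely many records, and a dataset matters only through their frequencies $f$. If $Q_\beta(z)$ is the model probability of $z$ given the set of voting rules, the log-likelihood is

$$L_f(\beta)=\sum_z f(z)\log Q_\beta(z)\in[-\infty,0].$$

It is upper semicontinuous on $\mathcal B$. *Population EM* uses the expected frequencies. For frequencies near those of our problems, EM maps the interior of $\mathcal B$ to itself and is smooth in $(f,\beta)$. Open sets and boundaries below are relative to $\mathcal B$.

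**Lemma 5 (Capture).** *Let $U\subset\mathcal B$ be open, and let $\beta\in U$ be interior with $L_f(\beta)>\sup_{\partial U}L_f$. Then all EM iterates from $\beta$ lie in $U$.*

*Proof.* Define

$$G(\beta')=L_f(\beta)+\sum_z f(z)\sum_\ell Q_\beta(\ell\mid z)\log\frac{Q_{\beta'}(z,\ell)}{Q_\beta(z,\ell)}.$$

This is concave in $\beta'$, equals $L_f$ at $\beta$, and is at most $L_f$ by Jensen's inequality. The next iterate maximizes $G$. So $L_f\ge G\ge L_f(\beta)$ on the segment from $\beta$ to that iterate, and the segment cannot meet $\partial U$. Now repeat. ∎

**The Jacobian (Dempster et al., 1977).** Suppose an interior $\beta$ reproduces the distribution of the votes exactly. Then it is a fixed point of population EM, with Jacobian $I-I_c^{-1}I_o$. Here $I_c\succ0$ and $0\preceq I_o\preceq I_c$ are the Fisher information matrices with and without the label.

The eigenvalues therefore lie in $[0,1]$. The multiplicity of $1$ is the dimension of the kernel of the derivative of the vote distribution with respect to $\beta$. The same holds if some parameters are frozen.

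## C Trapping EM

Consider bulk, link and panel points as in Section 5.4, where every core rule appears on bulk points and every panel rule on link points. The *core parameters* are $w$ and those of the core rules.

Let $L_0,L_1,L_2$ be the expected log-likelihoods of the three kinds of point. For $i=0,1$ put $D_i=L_i(\beta^\star)-L_i\ge0$, and let

$$\mathcal M=\{\beta\in\mathcal B:D_0(\beta)=D_1(\beta)=0\}.$$

These are the parameters that fit the bulk and link points exactly. For proportions $1:\alpha:\alpha^3$, the population log-likelihood is an increasing affine function of

$$\mathcal L_\alpha=L_2-\alpha^{-3}D_0-\alpha^{-2}D_1.$$

Let $F_{\alpha,\kappa}$ be population EM for proportions $1:\alpha:\alpha\kappa$. The factor $\alpha$ cancels from each panel rule's M step, so this map extends smoothly to $\alpha=0$ and $\kappa=0$. The limit $F=F_{0,0}$ updates the core parameters from bulk points only, and the panel parameters from link points only.

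Fix an interior start $\beta^0$, an interior point $\bar\beta\in\mathcal M$, and an open set $U\ni\bar\beta$. We use three conditions.

- **(T1)** $\bar\beta$ is a limit point of the sequence $F^t(\beta^0)$.
- **(T2)** $\mathcal M$ contains a smooth curve through $\bar\beta$. At $\bar\beta$, the derivative of the bulk vote distribution in the core parameters has a one-dimensional kernel. The derivative of the link vote distribution in the panel parameters is injective.
- **(T3)** $L_2<L_2(\bar\beta)$ on $\mathcal M\cap\partial U$.

**Lemma 6 (Reaching the curve).** *Assume (T1) and (T2), and let $W$ be a neighborhood of $\bar\beta$. There is a compact neighborhood $V$ of $\beta^0$ with the following property. For all small $\alpha$ there is a $T$ such that, from every start in $V$, population EM is in $W$ and within $O(\alpha^2)$ of the curve at time $T$.*

*Proof.* The Jacobian of $F$ at $\bar\beta$ is block triangular. One diagonal block is that of EM on bulk points. The other is that of EM on link points with the core frozen. By Section B and (T2), the eigenvalue $1$ is simple and all others lie in $[0,1)$.

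Choose coordinates $(s,u)$ centered at $\bar\beta$ in which the curve is $u=0$. Every $F_{\alpha,0}$ fixes the curve pointwise. The $u$-block of the Jacobian of $F$ thus has spectral radius below $1$, and we choose a norm in which it is a contraction.

By the mean value theorem there are $\omega\in(0,1)$ and $C,r>0$ such that, for $|s|,\|u\|\le r$ and small $\alpha,\kappa$, one step of $F_{\alpha,\kappa}$ gives

$$\|u'\|\le\omega\|u\|+C\kappa,\qquad |s'-s|\le C(\|u\|+\kappa).$$

Shrink $r$ so that this box lies in $W$, and choose $r_0>0$ with $r_0(1+C/(1-\omega))\le r/2$.

By (T1), some $F^{T_0}(\beta^0)$ lies in the open box of radius $r_0$. By continuity, so does the $T_0$-th iterate of $F_{\alpha,\alpha^2}$ from any start in a small compact neighborhood $V$, for all small $\alpha$.

Put $\kappa=\alpha^2$ and $T_1=\lceil\log\kappa/\log\omega\rceil$. By induction, after $t\le T_1$ further steps,

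$$\|u\|\le\omega^tr_0+\frac{C\kappa}{1-\omega},\qquad |s|\le\frac r2+O(\kappa T_1).$$

Since $\kappa T_1\to0$, these iterates stay in the box of radius $r$. At $T=T_0+T_1$ we have $\|u\|=O(\alpha^2)$. ∎

**Lemma 7 (Trap).** *Assume (T1)–(T3). There is a neighborhood $V$ of $\beta^0$ such that, for all small $\alpha$, there are $T$ and $\tau>0$ with the following property. If $f$ is within $\tau$ of the population frequencies in every entry, then EM on $f$ from any start in $V$ has $\beta^t\in U$ for all $t\ge T$.*

*Proof.* By (T3) and compactness, there is a $\Delta>0$ with $L_2\le L_2(\bar\beta)-2\Delta$ on $\mathcal M\cap\partial U$. Apply Lemma 6 with $W\subset U$ so small that $L_2>L_2(\bar\beta)-\Delta/2$ on $W$.

Near $\bar\beta$, the functions $D_0,D_1$ are smooth, nonnegative and zero on the curve. So both are $O(\alpha^4)$ at the population iterate $\beta^T$, and

$$\mathcal L_\alpha(\beta^T)\ge L_2(\bar\beta)-\Delta/2-O(\alpha).$$

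The compact sets $\{\beta\in\partial U:\mathcal L_\alpha(\beta)\ge L_2(\bar\beta)-\Delta\}$ shrink as $\alpha\downarrow0$. A point in all of them would lie in $\mathcal M$, contradicting the choice of $\Delta$. They are therefore empty for small $\alpha$. Hence the hypothesis of Lemma 5 holds at $\beta^T$, with a margin that is uniform over $V$.

Fix such an $\alpha$, with population frequencies $f_\alpha$. The iterate $\beta^T$ and its likelihood are continuous in $f$, uniformly over $V$. Also $f\ge(1-O(\tau))f_\alpha$ entrywise. Log-probabilities are nonpositive, so $L_f\le(1-O(\tau))L_{f_\alpha}$ on all of $\mathcal B$. The hypothesis of Lemma 5 therefore persists for small $\tau$. ∎

For majority vote, we take $\beta^0$ to be the limit of its first M step as $\alpha\to0$. The actual first M step lies in $V$ when $\alpha$ and then $\tau$ are small. By the law of large numbers, the sample frequencies are within $\tau$ of $f_\alpha$ with probability tending to one. So (T1)–(T3) imply that $\beta^t\in U$ eventually.

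## D EM on Points with Two Votes

Consider OCDS with uniform class frequencies, which population EM preserves when the vote distribution is symmetric in the classes. Two rules with edges $\lambda_i,\lambda_j\in(0,1)$ agree with model probability $(1+(k-1)\lambda_i\lambda_j)/k$. Let the true agreement probability be $(1+(k-1)c)/k$, with $c\in(0,1)$.

Define the positive decreasing function

$$H(\lambda)=(1-\lambda)\Big(k-1+\frac1\lambda\Big),\qquad 0<\lambda<1.$$

The expected log-likelihood $L$ of such a point depends only on $P=\lambda_i\lambda_j$, with $dL/dP=(k-1)(c-P)/(PH(P))$. An EM step satisfies $b_j'-b_j=b_j(1-b_j)\,\partial L/\partial b_j$. In terms of edges this reads

$$\lambda_j'=\lambda_j-(P-c)\frac{H(\lambda_j)}{H(P)}.\tag{2}$$

From the definition of $H$,

$$\frac{\lambda_iH(\lambda_j)}{H(P)}\le\frac{\lambda_i(1-\lambda_j)}{1-P}<1.\tag{3}$$

If rule $j$ votes alone on a fraction $\sigma$ of its points, its step in (2) is multiplied by $1-\sigma$. Majority vote starts it at edge $\sigma+(1-\sigma)(1+c)/2$.

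**Lemma 8.** *Let rules $1$ and $2$ vote together, and let rule $2$ vote alone on a fraction $\sigma<1$ of its points. If $\lambda_1\lambda_2\ge c$ initially, then both edges decrease to limits with product $c$. If moreover $\lambda_2\ge\lambda_1$ initially, then $\lambda_2-\lambda_1$ never decreases.*

*Proof.* While $P\ge c$, (2) shows that neither edge increases. By (3), the new product is at least

$$P-(P-c)\frac{\lambda_1+\lambda_2-2P}{1-P}\ge c,$$

since $(1-\lambda_1)(1-\lambda_2)\ge0$. So the edges decrease to positive limits, and (2) forces their product to be $c$. If $\lambda_2\ge\lambda_1$, then $H(\lambda_2)\le H(\lambda_1)$, so $\lambda_2$ falls by no more than $\lambda_1$ does. ∎

## E Proof of Theorem 1

### E.1 The Problem

Every two-class parameter with $0<w_1<1$ can be written uniquely as

$$w_1=\frac1{1+a^2},\qquad B_j(1,1)=m_j+\phi_ja,\qquad B_j(0,1)=m_j-\frac{\phi_j}a,$$

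with $a>0$. Vote $j$ then has mean $m_j$, and two votes have covariance $\phi_i\phi_j$. Three distinct votes have joint central moment $\phi_i\phi_j\phi_l(a-1/a)$.

Set

$$a_\star=\sqrt{\frac{1-\pi}\pi}>1,\qquad \phi=\frac1{2a_\star^2},\qquad \psi=\frac1{2a_\star},$$

and let $\gamma\in(1,\min(a_\star,2))$ be chosen below. There are three core rules with $(m_j,\phi_j)=(1/2,\phi)$, and $N\ge3$ panel rules with $(m_j,\phi_j)=(\psi\gamma,\psi)$. Let $\beta(a)$ be the resulting parameter. The truth is $\beta(a_\star)$.

A bulk point gets a uniformly random pair of core rules. A link point gets a uniformly random core rule and a uniformly random panel rule. A panel point gets all the panel rules.

On classes $1$ and $0$, the core rules have accuracies $(1+a_\star^{-1})/2$ and $(1+a_\star^{-3})/2$. The panel rules have accuracies in $((1+a_\star^{-1})/2,1)$ and $((1+a_\star^{-2})/2,1)$. This gives the stated accuracy bound.

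The bulk and link points determine every $m_j$. The three core covariances force $0<w_1<1$ and determine the core $\phi_j$ up to a common sign. The link covariances then determine the rest. So $\mathcal M$ consists of the valid parameters $\beta(a)$, together with their mirror images under swapping the classes.

The third moment of three panel votes determines $a$, so the problem is benign. The same coordinates give (T2) at every interior $\beta(a)$, because

$$(\phi_1,\phi_2,\phi_3)\mapsto(\phi_1\phi_2,\phi_1\phi_3,\phi_2\phi_3)$$

has invertible derivative there and $\phi\ne0$.

Take $\bar\beta=\beta(1)$, which is interior since $\gamma>1$.

### E.2 EM Lands at $\bar\beta$

The bulk vote distribution is unchanged by permuting the core rules or by swapping the two votes $0$ and $1$. So under $F$, starting from majority vote, $w$ stays uniform and the core rules stay one-coin with a common edge. Lemma 8 applies with $k=2$, $\sigma=0$ and $c=4\phi^2$. The common edge tends to $2\phi$, so the core parameters tend to those of $\bar\beta$.

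All panel rules share one confusion matrix $B$ at each step, and it starts with positive entries. Let $C$ and $\bar B$ be the core and panel matrices in $\bar\beta$. On a link point, let $P(x,x')$ be the true distribution of the core vote $x$ and panel vote $x'$. Then

$$P(x,x')=\frac12\sum_\ell C(\ell,x)\bar B(\ell,x').$$

Let $Q$ be the same expression with $B$ in place of $\bar B$.

First suppose the core parameters equal their limits. The update is then

$$\frac{B'(\ell,x')}{B(\ell,x')}=\frac1{2W_\ell}\sum_xC(\ell,x)\frac{P(x,x')}{Q(x,x')},$$

where $W_\ell$ is the average posterior of class $\ell$, so that $W_0+W_1=1$. Take logarithms and average with weights $\frac12\bar B(\ell,x')$. Jensen's inequality and $4W_0W_1\le1$ give

$$\Psi(B')\le\Psi(B)-KL(P,Q),\qquad \Psi(B):=\frac12\sum_\ell KL\big(\bar B(\ell,\cdot),B(\ell,\cdot)\big).$$

The actual core entries at time $t$ are within factors $e^{\pm e_t}$ of their limits, where $e_t\to0$. This changes each posterior by a factor within $e^{\pm2e_t}$, and each entry of $B'$ by a factor within $e^{\pm4e_t}$. The inequality therefore holds with $4e_t$ added on the right.

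Since $\Psi\ge0$, we get $\liminf_tKL(P,Q)=0$. As $C$ is invertible, $\bar B$ is a limit point of the panel matrices. This proves (T1).

### E.3 The Dip in the Likelihood

Let $\mathcal A=\{\beta(a):1/\gamma\le a\le\gamma\}$. The curve ends at $a=1/\gamma$, since a panel rule votes $1$ on classes $1$ and $0$ with probabilities

$$q_1(a)=\psi(\gamma+a),\qquad q_0(a)=\psi(\gamma-1/a).$$

Put $\nu=\psi(1-1/a_\star)/2$ and $\bar q=(1+1/a_\star)/2<1$. Choose $\xi>0$ with

$$\nu\log(\psi/\xi)+\log(1-\bar q)\ge1.$$

These numbers do not depend on $\gamma$. Choose $\gamma$ so close to $1$ that throughout $\mathcal A$,

$$\psi<q_1<\bar q,\qquad q_0<\xi.\tag{4}$$

Call a panel point *typical* if at least $\nu N$ of its votes are $1$. If every panel rule satisfies (4), a typical point has log-likelihood ratio at least $N$ in favor of class $1$. Under the truth, each panel vote is $1$ with probability at least $2\nu$ on both classes. By Hoeffding's inequality, a panel point is atypical with probability at most $e^{-2N\nu^2}$.

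Fix $a\in\{1,\gamma\}$. The log-likelihood of a panel point differs from that of its class $1$ term by $O(1)$ if the point is typical, and by $O(N)$ otherwise. Since each panel vote has mean $m=\psi\gamma$,

$$L_2(\beta(a))=N\big[m\log q_1(a)+(1-m)\log(1-q_1(a))\big]+O(1).$$

The bracket is strictly decreasing in $q_1$ for $q_1>m$, and $m<q_1(1)<q_1(\gamma)$. So for large $N$,

$$L_2(\beta(\gamma))<L_2(\beta(1)).$$

Let $U$ consist of the parameters at distance less than $r$ from $\mathcal A$ that have $w_1>1/(1+\gamma^2)$. For small $r$, (4) holds on $U$ and $\mathcal M\cap\partial U=\{\beta(\gamma)\}$. This proves (T3). By Lemma 7, for all small $\alpha$, eventually $\beta^t\in U$.

### E.4 Consequences

We choose $\gamma$, $N$, $r$ and $\alpha$ in that order.

Part (a) holds when $\gamma$ is close to $1$ and $r$ is small.

For (b), a parameter in $\mathcal A$ fits the bulk votes exactly, so its mean posterior for class $1$ on bulk points is $w_1$. Throughout $U$ that mean is therefore as close to $1/2$ as we like, whereas the mean of $\eta$ tends to $\pi$. Bulk points make up a $1-O(\alpha)$ fraction of the data. Part (b) follows from joint convexity of KL divergence, since the divergence of Bernoulli$(\pi)$ from Bernoulli$(1/2)$ is $\log2-\mathrm{Ent}(\pi)$. Swapping the classes does not affect this argument.

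For (c), every parameter in $U$ has $w_1>1/5$. It therefore gives each typical panel point log-odds at least $N-\log4$ for class $1$. By Hoeffding's inequality, the probabilities of an atypical point and of a wrong majority both vanish as $N$ grows. ∎

## F Proof of Theorem 2

Deleting votes changes only $L_2$. Use coordinates $(a,u)$, where $u$ lists the deviations of all the $(m_j,\phi_j)$ from their true values. The functions $D_0,D_1$ depend only on $u$.

On the curve $u=0$, the distribution of three panel votes is a nonconstant affine function of $a-1/a$. So $L_2(a,0)$ has a strictly negative second derivative in $a-1/a$, and its maximum is at $a_\star$. Thus $\partial_aL_2(a,0)$ vanishes only at $a_\star$, where $\partial_a^2L_2<0$.

**EM stays near the curve.** Let $J$ be a compact interval containing $[1,a_\star]$ in its interior, on which $\beta(a)$ is interior. Condition (T2) holds throughout $J$. By compactness, some fixed power $F^m$ has a $u$-block of norm at most $1/4$ at all these points. So in a fixed tube around the curve, for small $\alpha$, $m$ steps of population EM give

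$$\|u'\|\le\tfrac12\|u\|+O(\alpha^2).$$

By Lemma 6, at some time $u=O(\alpha^2)$ and $a$ is as close to $1$ as we like. From then on, while $a\in J$, we have $u=O(\alpha^2)$ and each step moves $a$ by $O(\alpha^2)$. In particular,

$$\mathcal L_\alpha(\beta^t)=L_2(a_t,0)+O(\alpha).$$

The left side never decreases. So $a_t$ cannot reach the left end of $J$, where $L_2$ is lower than near $1$. Nor can it reach the right end, because it would first pass within $O(\alpha^2)$ of the maximizer $a_\star$. Hence the iterates stay in the tube forever.

**EM converges to the truth.** Every limit point is interior. It is a fixed point, because EM is continuous there and strictly increases the likelihood at every point it moves. It is therefore a stationary point of $\mathcal L_\alpha$, and so has $\partial_aL_2=0$. As $\alpha\to0$, all such points with $u=O(\alpha^2)$ tend to $\beta^\star$.

On a fixed convex neighborhood of $\beta^\star$ in these coordinates:

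- $D_0$ is convex, since it depends only on the core part of $u$ and has positive definite Hessian in that part;
- $D_0+D_1$ is strongly convex in $u$;
- $\partial_a^2L_2$ is bounded above by a negative constant.

So for small $\alpha$, $\mathcal L_\alpha$ has negative definite Hessian on that neighborhood, and $\beta^\star$ is its only stationary point there. Population EM therefore converges to $\beta^\star$.

**Finite samples.** The Fisher information at $\beta^\star$ is nonsingular. By Section B, population EM is a contraction on a small ball around $\beta^\star$ in a suitable norm. For $f$ close to the population frequencies, EM on $f$ enters this ball and is also a contraction on it. Its fixed point tends to $\beta^\star$ as $f$ converges, which gives consistency.

This proof and that of Theorem 1 both apply to all sufficiently small $\alpha$, so one problem serves for both. ∎

## G Proof of Theorem 3

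### G.1 The Problem

Put $c=\delta^4$, and let the classes be equally likely. The core rules are an *expert* with edge $1-\delta$ and a *decoy* with edge $c/(1-\delta)$. There are $N=Mk$ panel rules with edge $1/k$, where $M$ is a fixed integer satisfying $2e^{-2M}<3\delta^3$.

A bulk point gets the decoy alone with probability $\sigma$, and otherwise gets both core rules. We take $\sigma=\delta$ for part (a) and $\sigma=1-\delta^2/4$ for part (b). A link point gets the expert and a uniformly random panel rule. A panel point gets the expert and all the panel rules.

Write $\lambda_1,\lambda_2$ for the model edges of the expert and the decoy. In an exact fit $\lambda_1\ne0$, since the core votes are dependent. The expert's votes are uniform, so $w$ is uniform. The agreement probabilities then fix the product of $\lambda_1$ with every other edge.

Edges are at least $-1/(k-1)$, so for large $k$ two negative edges cannot have product $c$. Thus $\mathcal M$ is the curve

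$$\beta(s):\quad w\text{ uniform},\quad\lambda_1=s,\quad\lambda_2=\frac cs,\quad\text{panel edges }\frac{1-\delta}{ks},\qquad c\le s\le1.$$

The agreement of two panel rules determines $s$, so the problem is benign.

For (T2), the derivative of the expert's marginal is $s\,dw$. When $dw=0$, the bulk distribution changes only through $\lambda_1\lambda_2$. So the core kernel is one-dimensional. The panel derivative is injective because $s\ne0$.

### G.2 EM Lands at $s\le3\delta^3$

In both parts the initial core edges have product at least $c$, so Lemma 8 applies. We claim that the decoy's limiting edge is at least $\delta/3$.

In (a), majority vote gives $\lambda_2-\lambda_1=\delta(1-c)/2\ge\delta/3$, and this gap never decreases.

In (b), $\lambda_1\le1-\delta$ at all times, so $H(\lambda_1)\ge\delta k$. While $\lambda_2\ge\delta/2$, we have $H(\lambda_2)\le2k$ for large $k$. By (2), each drop in $\lambda_2$ is then at most $(1-\sigma)\cdot2/\delta=\delta/2$ times the drop in $\lambda_1$. The drops in $\lambda_1$ total less than $1$, so $\lambda_2\ge\delta/2$ throughout.

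In both cases the expert's edge converges to some $\bar s\in(c,3\delta^3]$.

By (2) and (3), each step of $F$ moves a panel edge part of the way toward $(1-\delta)/(k\lambda_1)$. For large $k$ these targets lie in a compact subinterval of $(0,1)$. The panel edge therefore stays in such an interval too, and the fraction moved is bounded away from zero. So $F^t(\beta^0)\to\bar\beta=\beta(\bar s)$, which proves (T1).

### G.3 The Dip in the Likelihood

Fix $s\in[c,6\delta^3]$. The model's panel edge is $\rho/k$, where $\rho=(1-\delta)/s\in[24,1/c]$. For panel votes $v_1,\dots,v_N$, define

$$R_\ell=\prod_{j=1}^N\Big(1+\frac\rho k\big(k\mathbf 1(v_j=\ell)-1\big)\Big),\qquad\bar R=\frac1k\sum_{\ell=1}^kR_\ell.$$

If the expert votes $e$, the model probability of the point is $k^{-N-1}[(1-s)\bar R+sR_e]$. So up to an additive constant, $L_2(\beta(s))$ equals

$$\Lambda(s)=\mathbb E\log\big[(1-s)\bar R+sR_e\big].$$

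We show that $\bar R$ is close to $1$ and $R_e$ is close to $0$.

Under uniform votes, $R_\ell$ has mean $1$ and second moment at most $e^{M\rho^2}$. For $\ell\ne\ell'$, the mean of $R_\ell R_{\ell'}$ is $(1-\rho^2/k^2)^N\le1$. So $\bar R$ has variance at most $e^{M\rho^2}/k$.

Given the true label $y$, the density of the panel votes relative to uniform is $R_y$ evaluated at $\rho=1$. Its second moment is at most $e^M$. By Cauchy-Schwarz, under the true distribution,

$$\mathbb E|\bar R-1|\le e^{M(1+\rho^2)/2}/\sqrt k.$$

For large $k$ we also have $\bar R\ge(1-\rho/k)^N\ge e^{-2M\rho}$. So $\mathbb E\log\bar R\to0$ as $k\to\infty$, uniformly in $s$, and

$$\Lambda(s)\ge\log(1-s)-o(1).\tag{5}$$

Given $y$ and $e$, the panel votes are independent, and each equals $e$ with probability at most $2/k$. Since $\rho/2-2\sqrt{1+\rho}\ge2$ for $\rho\ge24$,

$$\mathbb E\sqrt{R_e}\le\Big(1-\frac\rho{2k}+\frac2k\sqrt{1+\rho}\Big)^N\le e^{-2M}.$$

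As $s\le1/2$, we have $(1-s)\bar R+sR_e\le(1-s)\big(\sqrt{\bar R}+\sqrt{R_e}\big)^2$. Jensen's inequality now gives

$$\Lambda(s)\le\log(1-s)+2e^{-2M}+o(1).\tag{6}$$

By (5) and (6), uniformly over $\bar s\in[c,3\delta^3]$ and for all large $k$,

$$\Lambda(\bar s)-\Lambda(6\delta^3)\ge3\delta^3-2e^{-2M}-o(1)>0.$$

Let $U$ consist of the parameters with $\lambda_1<6\delta^3$ that lie at distance less than $r$ from the arc $\{\beta(s):c\le s\le6\delta^3\}$. Then $\mathcal M\cap\partial U=\{\beta(6\delta^3)\}$, which proves (T3). By Lemma 7, eventually $\beta^t\in U$.

For (b), cover the compact set of starts by finitely many of the neighborhoods $V$, and take $\alpha$ small enough for all of them. This proves (b).

### G.4 Consequences

It remains to finish (a). The expert votes correctly on more than a $(1-\delta)^2>1-2\delta$ fraction of the points.

On the arc, $\lambda_2\ge\delta/6>6\delta^3\ge\lambda_1$. So on every bulk point, the decoy's vote has strictly the largest posterior. This persists on $U$ for small $r$. The decoy's true accuracy is at most $2\delta^4+1/k<\delta/2$. For small $\alpha$, EM therefore eventually mislabels at least a $1-\delta$ fraction of the points.

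For large $k$ and small $\alpha$, at least a $0.89$ fraction of the points are bulk points on which the two core rules disagree. On such a point, the posterior of the expert's vote is

$$\frac{o_1}{o_1+o_2+k-2},\qquad o_j=1+\frac{k\lambda_j}{1-\lambda_j}.$$

Under the truth, $o_1\ge9k$ and $o_2+k-2\le1.01k$, so this is at least $0.89$. On the arc it is at most $b_1\le6\delta^3+1/k$. So for large $k$ and small $r$, it is below $7\delta^3$ on $U$. Merging all the other classes into one gives

$$\frac1nd(\eta,g^t)\ge0.89\Big(0.89\log\frac1{7\delta^3}-\log2\Big)\ge\log\frac1\delta,$$

where the last step uses $\delta\le1/10$. ∎

## H Proof of Corollary 4

Revealing at most $\tau n$ labels changes each record frequency by at most $\tau$. Lemma 7 allows labeled records, so for small $\tau$ the iterates are trapped in the same set $U$. The bounds derived from $\beta^t\in U$ all have slack. They therefore survive discarding the labeled points when $\tau$ is small.

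For BF, each rule or specialist votes with fixed positive probability. By Hoeffding's inequality, intervals of half-width $O(\sqrt{\log v/v})$ around the estimates from the labeled points contain the values given by $\eta$, with probability tending to one.

All entries of $\beta^\star$ are positive, so each weight $\theta_j^*$ representing $\eta$ is $n_j$ or $n$ times a fixed finite number. Substituting into (1) and dividing by $n$ gives the claim. ∎
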